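# Predictability Cannot Replace Dimensionality in Idealized Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Hashimoto, Ermon and Liang characterized the encoders that are optimal for linear probing of all augmentation-invariant tasks. Such encoders are invariant, solve one pretext task, and have dimension $N-1$, where $N$ is the number of equivalence classes. We determine how far the dimensionality requirement can be lowered by adding pretext tasks and tolerating error.

With no dimensionality requirement, polynomially many pretext tasks guarantee 75% accuracy on every binary invariant task. Guaranteeing any fixed error $\varepsilon<1/4$ takes $2^{(1-h(2\varepsilon)+o(1))N}$ tasks, where $h$ is the binary entropy. We find the exact exponent under every intermediate dimensionality requirement, and it shows that polynomially many tasks replace only $O(\log N)$ dimensions. For polynomial probes, polynomially many tasks guarantee exact optimality if and only if the projection head has at most half the degree of the probe.

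## 1 Introduction

Our subject is invariant self-supervised learning (ISSL), in which one encoder should serve every task that is unaffected by a given set of augmentations. Dubois et al. [1] showed that an encoder is optimal for linear probes exactly when (i) it is invariant; (ii) a linear head predicts the equivalence class $M(X)$; and (iii) its effective dimension is at least $N-1$.

Requirement (iii) is the odd one out. It is not a prediction problem, and the characterization gives no guarantee once a single dimension is lost. Dubois et al. list a theory of approximate optimality among their open problems [1, Appendix E]. A natural remedy is to ask for more predictability, for instance through many clustering heads [2], or to check the encoder on a large benchmark. This leads to our question: *how many pretext tasks must an encoder solve to make up for missing dimensions?*

We answer it with matching bounds on the exponent.

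- **An accuracy barrier.** Polynomially many pretext tasks guarantee 75% accuracy on all binary tasks. Every higher constant needs exponentially many, however they are designed.
- **An exchange rate.** At target error $\varepsilon<1/4$, each missing dimension asymptotically multiplies the required number of tasks by $2^{(1-h(2\varepsilon))/(2\varepsilon)}$. This continues until $2\varepsilon N$ dimensions are missing.
- **A factor of two for projection heads.** Matching the head to the probe, as recommended in [1], leaves the barrier in place for polynomial probes. Halving the degree of the head removes it, and no smaller reduction does.

## 2 Problem statement

### 2.1 Invariant encoders and tasks

Augmentations partition the inputs into $N\ge3$ equivalence classes, which we identify with $[N]$. We keep requirement (i) throughout, so an encoder is a map $\phi:[N]\to\mathbb R^d$. An invariant task is a labeling of $[N]$ together with an arbitrary distribution $p$ on $[N]$. The maximal invariant $M$ gives each class its own label.

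Linear probes include a bias, and effective dimension means the dimension of the affine hull. These are the conventions under which the threshold in [1] equals $N-1$. Ties between logits count as errors. Logarithms are in base 2, and $h(x)=-x\log x-(1-x)\log(1-x)$.

**Definition 1.** The *deficit* of $\phi$ is $N-1$ minus its effective dimension. Its *error on a task* is the smallest 0-1 risk of a linear probe. Its *worst-case error* is the supremum of this quantity over binary invariant tasks.

Deficit zero implies error zero. Deficit one already permits error $1/3$, since three distinct classes may lie on a line.

### 2.2 Guarantees from pretext tasks

**Definition 2.** A *suite* is a set of labelings of $[N]$ that contains $M$. Each labeling may use any number of labels. An encoder *passes* the suite if each labeling is predicted perfectly by some linear head.

Pretext tasks that label only some of the classes would add no power, since each is implied by any of its extensions.

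**Definition 3.** For an integer $c\ge0$, let $T(\varepsilon,c)$ be the least size of a suite such that every passing encoder of deficit at most $c$ has worst-case error at most $\varepsilon$. Write $T(\varepsilon)=T(\varepsilon,N)$ for the case with no dimensionality requirement.

In this notation, the sufficiency part of [1, Theorem 1] gives $T(0,0)=1$.

## 3 Theoretical limits for linear probes $\mathcal F$

### 3.1 Trading dimensions for pretext tasks

We first treat exact optimality and then describe the two mechanisms behind the main theorem. All proofs are in Appendix B.

**Exact optimality.** Once one dimension may be missing, every binary task has to be checked. Multiclass pretext tasks give no shortcut.

**Proposition 1.** For every $c\ge1$, $T(0,c)=2^{N-1}$.

**Fooling a suite.** Place $n$ classes in random order on a moment curve of dimension about $(1-2\varepsilon)n$. A fixed labeling is very unlikely to change sign more than $(1-2\varepsilon)n$ times along the curve, so it is linearly predictable. The alternating labeling, however, forces about $\varepsilon n$ mistakes. The deficit is about $2\varepsilon n$.

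**Building a suite.** A lower bound on the dimension is not enough, because a task can concentrate on a degenerate part of the encoder. We show that passing enough random tasks lets a probe interpolate on a random $1-2\varepsilon$ fraction of the classes. We also show that the probe retains a free sign on almost all other classes, and so gets half of those right.

The two mechanisms give the same exponent.

**Theorem 1.**

(a) $T(1/4)\le 51N^4+1$.

(b) Fix $0<\varepsilon<1/4$. For $1\le c\le N$, put $m=\min\{N,\,c/(2\varepsilon)\}$. Then
$$\log T(\varepsilon,c)=\bigl(1-h(2\varepsilon)\bigr)\,m\ \pm\ O_\varepsilon\bigl(\sqrt{m\log m}+\log N\bigr).$$

For fixed $0<\varepsilon<1/4$, it follows that $T(\varepsilon,c)$ is polynomial in $N$ if and only if $c=O(\log N)$. At 95% accuracy, each missing dimension costs a factor of about 40 in the size of the suite. When $c=N$, the hard task has equiprobable classes and labels that are balanced up to one class.

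### 3.2 The impact of the number of labels

Define $T^{\rm all}$ as $T$, but take the worst case over downstream tasks with any number of labels. An encoder of effective dimension $r$ is in *general position* if any $r+1$ of its representations are affinely independent. A condition of this kind is also assumed in [1, Appendix B.5].

**Theorem 2.** Fix $0<\varepsilon\le1/4$.

(a) $T^{\rm all}(\varepsilon,c)\ge T(\varepsilon,c)$, and the upper bounds of Theorem 1 also hold for $T^{\rm all}(2\varepsilon,c)$.

(b) If $\varepsilon\le0.03$, then $\log T^{\rm all}(\varepsilon)=(1-h(2\varepsilon))N\pm O_\varepsilon(\sqrt{N\log N})$.

(c) If only encoders in general position are considered, then $\log T^{\rm all}(\varepsilon)=(1-h(2\varepsilon))N\pm O_\varepsilon(\log N)$.

### 3.3 The impact of confident predictions

The moment curve has very small margins. An exponential lower bound remains even when the heads must output nearly ideal logits.

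**Proposition 2.** For every $\delta\in(0,1)$ there is $\kappa>0$ such that the following holds for large $N$. For every suite of at most $2^{\kappa N}$ tasks, there is an encoder such that

- each one-vs-rest $\pm1$ labeling from the suite is reproduced by a linear head to within $\delta$ on every class;
- some binary task with equiprobable classes has error at least $\kappa$.

## 4 Theoretical limits for non-linear predictors $\mathcal F^+$

For non-linear probes, Dubois et al. recommend a projection head with the architecture of the probe [1, Sections 5 and 6]. We first examine this choice for polynomial probes, which satisfy the closure assumptions of their theory. Define $T_{a,b}(\varepsilon)$ as $T(\varepsilon)$, with heads of degree at most $a$ and probes of degree at most $b$.

**Theorem 3.** Fix integers $1\le a\le b$ and fix $\varepsilon$.

(a) *Matched heads.* Theorem 1 with $c=N$ holds for $T_{a,a}$.

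(b) *Slightly weaker heads.* If $b<2a$ and $0\le\varepsilon<\frac{2a-b}{4a}$, then
$$\log T_{a,b}(\varepsilon)\ge\Bigl(1-h\bigl((1-2\varepsilon)a/b\bigr)\Bigr)N-O(\log N)=\Omega(N).$$

(c) *Heads of half the degree.* If $b\ge2a$, there is a suite of at most $9N^3+1$ tasks such that every passing encoder has zero error on every invariant task, with any number of labels.

An invariant encoder with zero error on all invariant tasks is sample optimal [1, Appendix B.2]. Part (c) therefore gives the full guarantee of [1] from invariance and predictability alone.

MLP probes show a similar separation.

**Proposition 3.** Let the probes be ReLU networks with one hidden layer of width $w\ge4$.

(a) With linear heads, $9N^3+1$ tasks guarantee zero error on all tasks with at most $2^{\lfloor w/4\rfloor}$ labels.

(b) Fix $0<\varepsilon<1/4$ and let $N\ge2w+4$. With heads that match the probes, a suite consisting of $M$ and binary tasks guarantees worst-case error at most $\varepsilon$ only if its size $T$ satisfies
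$$\log T\ge\frac{1-h(2\varepsilon)}{1-2\varepsilon}\,w-O_\varepsilon(\log N).$$

## 5 Summary of insights and relation to previous work

**Dimensionality.** Theorem 1 is a quantitative form of the sufficient conditions in [1]. It is consistent with their result that exact minimizers of the ISSL log loss are optimal when $d\ge N-1$ and classes are equiprobable. Those minimizers have deficit zero. Our result shows that this geometric effect of the loss cannot be obtained from subexponentially many classification requirements. Luthra et al. [3] study the complementary question of which tasks survive one given spectral objective.

**Number of pretext tasks.** The closest line of work concerns task diversity. For linear regression heads, as many tasks as there are features suffice [4]. Diversity among the classes of one task plays a similar role for the log loss [5]. Xu and Tewari [6] proved an exponential lower bound for non-linear heads. We show that for classification the cost is exponential already with linear heads, and we determine the exponent and the accuracy at which it appears.

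**Projection heads.** The idea that simpler source heads transfer better is due to Xu and Tewari [6]. The controlled experiments of [1] also allow heads weaker than the probe. Theorem 3 identifies how much weaker the head must be.

**Proof techniques.** Combining a moment curve with randomization that reduces sign changes goes back to the sign-rank bounds of Alon, Frankl and Rödl [7]. The density $1/2$ underlying the barrier is Cover's capacity [8]. For binary suites, Proposition 1 is the antipodal shattering criterion of [9, Claim 15]. Those results concern dimension. Our upper bound converts predictability into an error guarantee for arbitrary encoders and input distributions, with no loss in the exponent.

We borrow three further devices. A one-class version of the sign choice in Lemma 4 appears in [10, Proposition 2.2]. The simulation of tree classifiers by linear ones is from [11]. The product argument in Theorem 3(c) is the usual random self-reduction [12].

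## 6 Summary and Outlook

We determined the exponential cost of replacing dimensions by pretext tasks, and the degree of projection head at which this cost disappears.

Several limitations remain. First, for multiclass tasks outside the cases of Theorem 2(b) and (c), our bounds differ by a factor of two in $\varepsilon$. Second, we have not optimized the polynomials $N^3$ and $N^4$. Finally, our guarantees cover every encoder that meets the requirements. They do not describe the particular encoder that an optimizer finds.

## A Preliminaries

### A.1 Notation

**Logit spaces.** The logit space of $\phi$ is
$$V=\{(f(\phi(j)))_{j\in[N]}: f\text{ affine}\}\subseteq\mathbb R^N.$$
It contains the constants, and the deficit equals $\dim V^\perp$. Every subspace containing the constants is a logit space: use a basis as the coordinates of $\phi$.

**Predictable labelings.** Let $\mathcal A(V)$ be the set of $y\in\{\pm1\}^N$ for which some $v\in V$ has $y_jv_j>0$ for all $j$. A multiclass labeling is predictable whenever all its one-vs-rest labelings lie in $\mathcal A(V)$, since their logits can be used as label scores.

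**Free sets.** A set $I\subseteq[N]$ is *free* if the restriction map $V\to\mathbb R^I$ is onto. Equivalently, no nonzero $\lambda\in V^\perp$ is supported in $I$. Subsets of free sets are free. For $0<q\le1/2$, let $I_q$ omit each class independently with probability $q$, and put
$$\rho(q)=\Pr[I_q\text{ is not free}].$$

### A.2 Useful known results

**K1** [13]. Every $\mathcal A\subseteq\{\pm1\}^N$ shatters at least $|\mathcal A|$ subsets of $[N]$.

**K2** (Warren's bound, in the form given in [14]). A list of $s\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables has at most $(8eDs/\ell)^\ell$ sign patterns in $\{-1,0,1\}^s$.

**K3** [15, Chapter 3]. If the columns of an $N\times r$ matrix form a basis of $V$, then the signs of its $r\times r$ minors determine $\mathcal A(V)$.

**K4** ([16]; [17, Chapters 4 and 9]). Fix $0<\beta\le1/2$, and let $G$ be a $\lfloor\beta N\rfloor\times N$ matrix of independent uniform signs. There are an absolute constant $\kappa_0>0$ and a constant $\kappa_1(\beta)>0$ such that, with probability tending to 1:

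- $\|G^\top x\|_1\ge\kappa_0N\|x\|_2$ for all $x$;
- $\sum_{j\in E}|x_j|<\frac12\|x\|_1$ for all nonzero $x\in\ker G$ and all $|E|\le\kappa_1N$.

We also use Hoeffding's inequality, the Borsuk–Ulam theorem, and the estimate
$$\frac{2^{nh(s/n)}}{n+1}\le\sum_{k\ge s}\binom nk\le2^{nh(s/n)}\qquad\text{for integers } n/2\le s\le n.\tag{1}$$

## B Proofs

### B.1 Lower bounds (Section 3.1)

*Proof of Proposition 1.* The suite consisting of $M$ and all $2^{N-1}-1$ partitions into two nonempty blocks guarantees zero error.

Conversely, suppose that a suite omits the partition $\{B,B'\}$. Let $\lambda$ equal $1/|B|$ on $B$ and $-1/|B'|$ on $B'$. Then $V=\lambda^\perp$ contains the constants and has deficit one. A sign vector $y$ lies in $\mathcal A(V)$ exactly when the products $y_j\lambda_j$ take both signs. So the only unpredictable binary labelings are $\pm\operatorname{sign}\lambda$.

In a labeling with at least three labels, at most one label occupies exactly $B$ or exactly $B'$. Give that label the score 0, and give every other label its one-vs-rest logit. This predicts the labeling. Hence the encoder passes the suite and has positive worst-case error. ∎

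For the approximate case, we need a tail bound on sign changes that does not depend on the balance of the labeling.

**Lemma 1 (Sign changes).** List any $n$ signs in uniformly random order. For an integer $n/2<s\le n$, the probability of at least $s$ sign changes is at most $2(n+1)2^{-(1-h(s/n))n}$.

*Proof.* Count changes cyclically, which can only increase their number. Suppose there are $u$ pluses. We may assume $0<u<n$. For $1\le i\le\min\{u,n-u\}$, the number of strings with exactly $2i$ cyclic changes is
$$\frac ni\binom{u-1}{i-1}\binom{n-u-1}{i-1}=\frac{ni}{u(n-u)}\binom ui\binom{n-u}i\le2\binom ui\binom{n-u}i.$$
So this event has probability at most $2g(u)$, where $g(u)=\binom ui\binom{n-u}i/\binom nu$.

Assume $2i\ge s$, so that $i\ge(n+1)/4$. Let $u\ge n/2$ with $g(u+1)>0$, and put $x=u+1$ and $z=n-u$. Then
$$\frac{g(u+1)}{g(u)}=\frac{x^2(z-i)}{z^2(x-i)}\le1.$$
Indeed, the denominator minus the numerator is $(x-z)(i(n+1)-xz)$, and $xz\le(n+1)^2/4$.

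Since $g(u)=g(n-u)$, the maximum of $g$ is at $\lceil n/2\rceil$. By Vandermonde's identity, this maximum is at most $(n+1)2^{-n}\binom n{2i}$. Sum over $2i\ge s$ and apply (1). ∎

For $1\le r<n\le N$ and a permutation $\pi$ of $[n]$, define the encoder
$$\phi_{\pi,r}(j)=\begin{cases}(\pi(j),\pi(j)^2,\dots,\pi(j)^r;\ \mathbf 0)&j\le n,\\(\mathbf 0;\ e_{j-n})&j>n,\end{cases}$$
with values in $\mathbb R^r\times\mathbb R^{N-n}$. Its logits of degree at most $a$ are exactly the vectors that agree on $[n]$ with a polynomial in $\pi(j)$ of degree at most $ar$. Their remaining coordinates are arbitrary. In particular, its deficit is $n-1-r$.

The *alternating task* is uniform on $[n]$ and gives class $j\le n$ the label $(-1)^{\pi(j)}$.

**Lemma 2 (Hard encoders).** Let $n/2<s\le n\le N$ be integers, and consider a suite of size
$$T<\frac{2^{(1-h(s/n))n}}{2N(n+1)}.$$
There is an order $\pi$ in which every one-vs-rest labeling from the suite has fewer than $s$ sign changes on $[n]$. For this order:

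- $\phi_{\pi,r}$ passes the suite with heads of degree $a$ whenever $ar\ge s-1$;
- every probe of degree at most $b$ has risk at least $(n-1-br)/(2n)$ on the alternating task.

*Proof.* There are at most $NT$ one-vs-rest labelings, so Lemma 1 and a union bound give $\pi$. A sequence with at most $ar$ sign changes is the sign of a polynomial with one root at each change. This proves the first item.

Suppose that a probe errs on $e$ classes of $[n]$. Deleting them from the alternating sequence leaves at least $n-1-2e$ sign changes. The probe realizes all these changes strictly, so $n-1-2e\le br$. ∎

*Proof of the lower bound in Theorem 1(b).* Since $T(\varepsilon,c)\ge1$, we may assume that $m$ exceeds a constant depending on $\varepsilon$. Put
$$n=\min\{N,\lceil c/(2\varepsilon)\rceil-1\},\qquad c'=\lfloor2\varepsilon n\rfloor+1,\qquad r=n-1-c',\qquad s=r+1.$$
Then $n\ge m-1$, $r\ge1$ and $s>n/2$. Since $2\varepsilon n<c$, we also have $c'\le c$.

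Apply Lemma 2 with $a=b=1$. Any suite below its size bound is passed by an encoder of deficit $c'$ and worst-case error at least $c'/(2n)>\varepsilon$. Finally, $h(s/n)=h(2\varepsilon)+O_\varepsilon(1/n)$, so
$$\log T(\varepsilon,c)\ge(1-h(2\varepsilon))m-O_\varepsilon(\log N).\tag{2}$$
When $c=N$ we have $n=N$, and the encoder is in general position by the Vandermonde determinant. ∎

### B.2 Upper bounds (Section 3.1)

The next three lemmas hold for every nonzero subspace $V\subseteq\mathbb R^N$. First, we show that a random suite forces most sets to be free.

**Lemma 3 (Random suites).** For $0<\eta<1$ there is a set of at most $\lceil3N^3/\eta\rceil$ binary labelings with the following property. If $\mathcal A(V)$ contains all of them, then $|\mathcal A(V)|\ge(1-\eta)2^N$ and $\rho(1/2)\le\eta$.

*Proof.* We first count the possible sets $\mathcal A(V)$. For each value of $\dim V$, K3 reduces this to counting sign patterns of at most $2^N$ minors. These have degree at most $N$ in $N^2$ variables. Repeat minors to obtain a list of length $N^22^N$, and apply K2. For $N\ge3$, the number of possible sets is at most
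$$N(8eN2^N)^{N^2}<e^{3N^3}.$$

Draw $\lceil3N^3/\eta\rceil$ labelings independently and uniformly. A fixed set of density below $1-\eta$ contains all of them with probability at most $e^{-3N^3}$. A union bound gives the first conclusion.

Every set $I$ shattered by $\mathcal A(V)$ is free. Otherwise some nonzero $\lambda\in V^\perp$ is supported in $I$. Shattering then gives $v\in V$ with the signs of $\lambda$ on its support, contradicting $\langle v,\lambda\rangle=0$. By K1, at least $(1-\eta)2^N$ sets are free. ∎

We write $\mathcal P_\eta$ for these labelings together with $M$. Next, we turn free sets into accurate probes.

**Lemma 4 (From free sets to error).** Let $0<q\le1/2$. Every binary task has error at most $\frac q2+\frac32\rho(q)$. Every task with any number of labels has error at most $q+\rho(q)$.

*Proof.* Let $I=I_q$, and write $I^c$ for its complement. If $I$ is free, every labeling can be fitted on $I$. Taking expectations gives the second claim.

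Now fix a binary task $(y,p)$. Let $U$ be the subspace of $V$ that vanishes on $I$. Let $Z\supseteq I$ be the set of coordinates on which all of $U$ vanishes. A generic $v\in U$ is nonzero at every coordinate outside $Z$.

If $I$ is free, choose $u\in V$ equal to $y$ on $I$. For large $K$, both logits $u+Kv$ and $u-Kv$ are correct on $I$. Each class outside $Z$ is classified correctly by exactly one of them. Hence, for every outcome $I$, the error on the task is at most
$$\tfrac12p(I^c)+\tfrac12p(Z\setminus I)+\mathbf 1[I\text{ is not free}].\tag{3}$$

If $j\in Z\setminus I$, then $I\cup\{j\}$ is not free. Therefore
$$\Pr[j\in Z\setminus I]\le\frac q{1-q}\Pr[j\in I\text{ and }I\text{ is not free}]\le\rho(q).$$
Taking expectations in (3) proves the first claim. ∎

Lemma 3 controls $\rho(1/2)$, whereas we need $\rho(q)$ for $q$ near $2\varepsilon$. A direct change of measure would pay for all $N$ classes. The next lemma pays for only about $c/q$ of them.

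**Lemma 5 (Changing the density).** Suppose $\dim V^\perp\le c$. Let $0<q\le1/2$, $t>0$ and $L=\min\{N,\lceil(c+t)/q\rceil\}$. Then
$$\rho(q)\le e^{-2t^2/L}+q^{-t}\,2^{(1-h(q))L}\rho(1/2).$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(q)$ bits. Start with $W=V^\perp$, and process $j=1,\dots,N$ as follows.

- If some $\lambda\in W$ has $\lambda_j\ne0$, read the next unused bit. If it is 0, keep $j$. If it is 1, omit $j$ and replace $W$ by $\{\lambda\in W:\lambda_j=0\}$.
- Otherwise, omit $j$ with probability $q$ using a separate coin, and leave $W$ unchanged.

The kept set has the law of $I_q$. The final $W$ consists of the vectors of $V^\perp$ supported in that set, so $\rho(q)=\Pr_q[W\ne\{0\}]$. Moreover, the final $W$ is a function of $\xi$ alone, and this function does not depend on $q$.

Each 1 that is read lowers $\dim W$ by one, so no bit is read after the $c$-th 1. Put $S=\xi_1+\dots+\xi_L$. If $S\ge qL-t$, then $L=N$ or $S\ge c$. In either case at most $L$ bits are read. The event
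$$\mathcal E=\{S\ge qL-t\text{ and }W\ne\{0\}\}$$
therefore depends only on the first $L$ bits.

On $\mathcal E$, the likelihood ratio of these bits under the parameters $q$ and $1/2$ is
$$2^Lq^S(1-q)^{L-S}=2^{(1-h(q))L}\Bigl(\frac{1-q}q\Bigr)^{qL-S}\le q^{-t}\,2^{(1-h(q))L}.$$
We have $\Pr_{1/2}[\mathcal E]\le\rho(1/2)$, and Hoeffding's inequality gives $\Pr_q[S<qL-t]\le e^{-2t^2/L}$. The lemma follows. ∎

*Proof of Theorem 1(a).* Use $\mathcal P_\eta$ with $\eta=1/(17N)$, and take $q=\frac12-\frac1{2N}$. Each set is at most $(1+1/N)^N\le e$ times as likely under $I_q$ as under $I_{1/2}$. So $\rho(q)\le e\eta$ for every passing encoder. By Lemma 4, its worst-case error is at most
$$\frac14-\frac1{4N}+\frac{3e}{34N}<\frac14.\qquad∎$$

*Proof of the upper bound in Theorem 1(b).* Note that $m>2$. Put $q=2\varepsilon(1-1/m)\in[\varepsilon,2\varepsilon]$ and $t=C\sqrt{m\ln m}$, and define $L$ as in Lemma 5.

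We have $L\le m+3+t/\varepsilon$. This is immediate if $m=N$, and otherwise it follows from $c/q=m^2/(m-1)\le m+2$. Hence
$$2t^2/L\ge\min\{t^2/(m+3),\ \varepsilon t\}.$$
A large enough $C=C(\varepsilon)$ therefore gives $e^{-2t^2/L}\le\varepsilon/(3m)$.

Use $\mathcal P_\eta$ with
$$\eta=\frac{\varepsilon}{3m}\,q^t\,2^{-(1-h(q))L}.$$
For a passing encoder of deficit at most $c$, Lemmas 3 and 5 give $\rho(q)\le2\varepsilon/(3m)$. By Lemma 4, its worst-case error is at most $\varepsilon(1-1/m)+\varepsilon/m=\varepsilon$.

Since $h(q)=h(2\varepsilon)+O_\varepsilon(1/m)$, we have
$$\log(1/\eta)\le(1-h(2\varepsilon))m+O_\varepsilon(\sqrt{m\log m}).$$
The suite has at most $1+\lceil3N^3/\eta\rceil$ tasks, as required. ∎

### B.3 Any number of labels (Section 3.2)

Consider a task that uses at least two labels. Its labels can be split into two nonempty groups, each of which is a single label or covers at most $2N/3$ classes. If some label covers at least $N/3$ classes, take it alone. Otherwise, add labels to the first group until it covers at least $N/3$ classes. Let $B_+$ and $B_-$ be the sets of classes covered by the two groups.

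**Lemma 6 (Stacking).** Let $v\in V$ and $S_\pm=\{j\in B_\pm:\pm v_j>0\}$. Suppose that $S_\pm$ is free whenever its group has more than one label. Then some linear probe is correct on $S_+\cup S_-$.

*Proof.* For a label $\ell$ in group $\pm$, choose $u_\ell\in V$ equal on $S_\pm$ to the indicator of $\ell$. If the group is a single label, take $u_\ell=0$ instead. Give $\ell$ the score $\pm Kv+u_\ell$, with $K$ large. On $S_+\cup S_-$, the first term selects the right group and the second selects the right label. ∎

**Lemma 7 (General position).** Let $\phi$ be in general position, with $D=\dim V\ge N/2+5$. Then every task has error at most $(N-D+5)/(2N)$.

*Proof.* General position means that every set of at most $D$ classes is free. Put $\alpha=(D-5)/N\ge1/2$. Let $I$ contain the $\lceil\alpha|B_\pm|\rceil$ most probable classes of each $B_\pm$, padded to size $\alpha N+2=D-3$. Then
$$p(I)\ge\alpha,\qquad|I\cap B_\pm|\le\alpha|B_\pm|+2.$$

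The subspace $U$ of $V$ that vanishes on $I$ has dimension 3. Map $v\in U$ to its pair of medians on $B_+\setminus I$ and $B_-\setminus I$. Use the midpoint for an even number of values, and 0 for an empty set. This map is continuous and odd, so by Borsuk–Ulam it vanishes at some $v\ne0$. On each $B_\pm\setminus I$, at most half the entries of $v$ are then positive, and at most half are negative.

The zero set $Z$ of $v$ has at most $D-1=|I|+2$ elements, so it is free. Choose $u\in V$ equal to $\pm1$ on $Z\cap B_\pm$. For large $K$, both $u+Kv$ and $u-Kv$ select the right group on $Z$. At every other class, exactly one of them does. So one of them selects the wrong group with probability at most $(1-\alpha)/2$.

Apply Lemma 6 to that logit. If a group has more than one label, then $|B_\pm|\le2N/3$, and
$$|S_\pm|\le\frac{|B_\pm|+|I\cap B_\pm|}2+2\le\frac{(1+\alpha)N}3+3\le\alpha N+3<D.$$
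So $S_\pm$ is free, and the error is at most $(1-\alpha)/2=(N-D+5)/(2N)$. ∎

*Proof of Theorem 2.* (a) The first claim holds by definition. The second follows from Lemma 4, because $q+\rho(q)\le2\bigl(\frac q2+\frac32\rho(q)\bigr)$.

The lower bounds in (b) and (c) follow from (2), whose encoder is in general position when $c=N$. At $\varepsilon=1/4$ the lower bound is trivial. For the upper bounds we may assume that $N$ is large.

(b) In the proof of Theorem 1(b), replace $\eta$ by $\min\{\eta,2^{-2N/3-1}\}$. This leaves the exponent unchanged, since $1-h(0.06)>2/3$. A non-free set $I$ forces $\rho(1/2)\ge2^{-|I|}$, so every set of at most $2N/3$ classes is now free. Apply Lemma 6 to a logit of risk at most $\varepsilon$ for the binary task $B_+$ versus $B_-$.

(c) Put $D_0=\lceil(1-2\varepsilon)N\rceil+5$, and use $\mathcal P_\eta$ with $\eta=\frac12\Pr[\mathrm{Bin}(N,\frac12)\ge D_0]$. By (1),
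$$\log(1/\eta)\le(1-h(2\varepsilon))N+O_\varepsilon(\log N).$$
If $\dim V<D_0$, then no set of at least $D_0$ classes is free, and $\rho(1/2)\ge2\eta$. Every passing encoder therefore has $\dim V\ge D_0$. Lemma 7 bounds its error by $\varepsilon$. ∎

### B.4 Confident predictions (Section 3.3)

*Proof of Proposition 2.* Choose $\beta\le1/2$ with $2\sqrt\beta/\kappa_0\le\delta/3$. Put $\ell=\lfloor\beta N\rfloor$ and $\kappa=\min\{\beta/2,\kappa_1(\beta)\}$, and draw $G$ as in K4. Let $\mathcal Y$ consist of the all-ones vector $\mathbf 1$ and the one-vs-rest labelings from the suite.

For a fixed sign vector $y$, each row $g$ of $G$ satisfies the subgaussian bound $\mathbb E\exp(\langle g,y\rangle^2/(4N))\le\sqrt2$. Hence
$$\Pr\bigl[\|Gy\|_2>2\sqrt{\ell N}\bigr]\le(\sqrt2/e)^\ell\le e^{-\ell/2}.$$
Since $|\mathcal Y|\le N2^{\beta N/2}+1$, for large $N$ we can fix $G$ satisfying both items of K4 and $\|Gy\|_2\le2\sqrt{\ell N}$ for all $y\in\mathcal Y$.

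By comparison of support functions, the first item of K4 says that $G[-1,1]^N$ contains the Euclidean ball of radius $\kappa_0N$. So for each $y\in\mathcal Y$ there is $z$ with $Gz=Gy$ and $\|z\|_\infty\le\delta/3$. Put $v^y=y-z\in\ker G$.

Let $V=\{x/v^{\mathbf 1}:x\in\ker G\}$, with coordinatewise division. This space contains the constants. For $y\in\mathcal Y$,
$$\|v^y/v^{\mathbf 1}-y\|_\infty\le\frac{2\delta/3}{1-\delta/3}\le\delta.$$

For the hard task, label the classes by the first row $g$ of $G$. A nonzero $x\in\ker G$ has $\sum_jg_jx_j=0$, so the set $\{j:g_jx_j<0\}$ carries half of $\|x\|_1$. By the second item of K4, this set has more than $\kappa_1N$ elements. The logit $x/v^{\mathbf 1}$ has the signs of $x$, so it errs on all of them. The zero logit errs everywhere. ∎

### B.5 Non-linear predictors (Section 4)

*Proof of Theorem 3.* The logits of degree at most $a$ form a subspace $V_a\subseteq\mathbb R^N$. The arguments of Appendix B.2 apply to $V_a$ with $c=N$, and they give the upper bounds in (a). The lower bound in (a) is the case $b=a$ of (b).

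(b) Let $r$ be the largest integer with $br<(1-2\varepsilon)N-1$. Apply Lemma 2 with $n=N$ and $s=ar+1$. Here $s/N=(1-2\varepsilon)a/b+O(1/N)$, which exceeds $1/2$ for large $N$ by the assumption on $\varepsilon$. The alternating task has error at least $(N-1-br)/(2N)>\varepsilon$. The size bound follows because changing the argument of $h$ by $O(1/N)$ changes $Nh$ by $O(\log N)$.

(c) Use $\mathcal P_{1/3}$. For a passing encoder, $\mathcal A(V_a)$ has density at least $2/3$. Fix any $y\in\{\pm1\}^N$. For uniform $z$, the coordinatewise product $yz$ is also uniform. So there is $z$ such that both $z$ and $yz$ lie in $\mathcal A(V_a)$. The product of their logits has degree at most $2a\le b$ and has sign $y$. Every binary labeling is thus predictable, and one-vs-rest scores handle all other tasks. ∎

*Proof of Proposition 3.* (a) By the last argument with $a=1$, every binary labeling is the sign of $uv$ for two affine logits $u$ and $v$. The function $|u+v|-|u-v|$ has the same sign and uses four ReLU units.

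For $k$ labels, encode the labels by distinct vectors in $\{\pm1\}^{\lceil\log k\rceil}$, and compute one such function for each bit. Score each label by the inner product of its code with these functions. The true label has strictly the largest score, and the width is $4\lceil\log k\rceil\le w$.

(b) We may assume that $w$ exceeds a constant depending on $\varepsilon$. Put $n=\lfloor(w+2)/(1-2\varepsilon)\rfloor+1\le N$ and $s=w>n/2$. For a suite below the size bound of Lemma 2, take the order $\pi$ from that lemma and the encoder $\phi_{\pi,1}$. The classes in $[n]$ then lie on a line.

A sequence with $i\le w-1$ sign changes is the sign of a continuous zigzag that uses $i$ ReLU units and an output bias. One further unit, active on every class, sets arbitrary values on the classes outside $[n]$. So the encoder passes every binary task in the suite. It also predicts $M$: let one unit take distinct values $z_j$ on the classes, and give label $j$ the score $2z_jz-z_j^2$, where $z$ is the output of that unit.

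On the line, a probe is continuous and has at most $w+1$ affine pieces. It therefore has at most $w+1$ strict sign changes. As in Lemma 2, its risk on the alternating task is at least $(n-w-2)/(2n)>\varepsilon$. Since $h(s/n)=h(2\varepsilon)+O_\varepsilon(1/w)$ and $n\ge w/(1-2\varepsilon)$, the size bound of Lemma 2 gives the claim. ∎
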